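\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Local overlap is enough to prepare gapped ground states in low depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational algorithms aim to approximate a ground state by a low-depth trial state. In a large system, even a trial state that is accurate on every small region typically has exponentially small overlap with the ground state, so phase estimation cannot finish the job. We prove that for gapped lattice Hamiltonians, local accuracy suffices. Consider any finite-range Hamiltonian on $n$ sites of $\mathbb Z^D$ with a unique ground state and gap $\Delta$. Suppose a depth-$d$ trial state has fidelity at least $1-c$ with the ground state on every cube of a certain side length $\Theta(d+\Delta^{-1}\log(2/\Delta))$, where $c>0$ depends only on $D$. Then an explicit circuit of depth $\poly(d,1/\Delta,\log(n/\epsilon))$ prepares the ground state with global fidelity $1-\epsilon$. The circuit is a local, coherent form of Newton's method, in which each step squares the local error. It needs no measurements, convexity assumption, adiabatic path or stability of the gap. We then show how to find the trial state. If the ground state is in the trivial phase and the gap is stable, it can be prepared from the Hamiltonian alone with $n\polylog(n/\epsilon)$ gates, in any dimension. With neither a trial state nor stability, this task is NP-hard under randomized reductions.
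\end{abstract}

\section{Introduction}

\subsection{Convergence in the vicinity of a ground state}

A variational eigensolver \cite{peruzzo} searches a family of low-depth circuits for an approximation to the ground state $\Omega$ of a Hamiltonian $H$. The search has two parts: reaching the vicinity of the optimum, and converging once there. Harrow and Napp \cite{HN} studied the second part. For a family of noninteracting Hamiltonians on $n$ qubits, they showed that stochastic gradient descent reaches energy error $\epsilon$ with $O(n^2/\epsilon)$ gradient measurements, which is optimal in their sampling model. Their vicinity can be large, since every qubit may be off by a constant angle.

They left open whether interacting systems behave this way. One possibility they describe is that errors near the ground state act as independent quasiparticles. Another is that the landscape resembles a barren plateau \cite{barren}. This suggests a question that does not refer to a particular ansatz or optimizer:
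\begin{quote}
\emph{Does every gapped ground state have a basin of attraction whose radius, measured by local errors, is independent of the system size?}
\end{quote}

The standard tools do not answer it. Phase estimation and spectral filtering need global overlap, and a constant error per site generally makes the overlap $e^{-\Theta(n)}$. This ``orthogonality catastrophe'' is a central objection to quantum ground-state algorithms \cite{lee}. Adiabatic evolution needs a gapped path. But $H$ need not be close to any known parent Hamiltonian of the trial state, and its gap may close under arbitrarily weak perturbations. Finally, a fixed constant-depth ansatz usually does not contain $\Omega$ at all.

We answer the question affirmatively for finite-range Hamiltonians in every dimension.

\subsubsection{Newton steps by time averaging}

Write the trial state as $\Psi\approx\Omega+\chi$, where $\chi\perp\Omega$ is small, and let $E_0$ be the ground energy. A gradient step moves $\Psi$ in the direction $-(H-E_0)\chi$, whereas a Newton step moves it by $-\chi$. Under time evolution $\chi$ oscillates at frequencies of at least $\Delta$, so $\Psi$ circles around $\Omega$. Hence the time average $\bar P$ of $P=\proj\Psi$ equals $\proj\Omega$ to first order, and the commutator $[1-P,\bar P]$ generates the Newton step.

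This calculation says nothing when $\Psi$ and $\Omega$ are nearly orthogonal. We apply it instead to projectors that test the trial state on bounded regions. A partition of unity assigns each excitation to exactly one region, so all regions can be corrected at once. A step fails locally only if two separated excitations occur in the same light cone, which is a second-order event. The corrected state again has exact local tests, so the step can be repeated. Each repetition squares the local error while multiplying the range and the depth by constants.

\subsection{Summary of results}

\subsubsection*{A basin of attraction of size-independent radius}

\begin{theorem}[Informal]\label{thm:inf1}
Let $H$ be a finite-range Hamiltonian on $n$ sites of $\mathbb Z^D$ with unique ground state $\Omega$ and gap $\Delta$. Let $\Psi$ be prepared by a nearest-neighbor circuit of depth $d$, and let $\ell\geq\max\{d,C_0\Delta^{-1}\log(2/\Delta)\}$. If $\Psi$ and $\Omega$ have fidelity at least $1-c$ on every cube of radius $4\ell$, then an explicit circuit of depth $\poly(\ell,\log(n/\epsilon))$ prepares $\Omega$ with fidelity $1-\epsilon$. The constant $c>0$ depends only on $D$.
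\end{theorem}

The overlap therefore has to be good only on the scale of the circuit depth and the inverse gap. For a product trial state, a single-site infidelity of order $(\Delta/\log(2/\Delta))^D$ suffices, and the interactions need not be weak. For constant $d$ and $\Delta$, the circuit has $n\polylog(n/\epsilon)$ gates, and a local observable can be estimated to error $\epsilon$ with $\widetilde O(1/\epsilon)$ gates, whatever the value of $n$. The formal statement, Theorem \ref{thm:main}, also covers trial states that are entangled with ancillas or topologically ordered.

There is no conflict with the lower bounds of \cite{HN}. Our circuit simulates time evolution under $H$, which their sampling oracle does not provide.

\subsubsection*{No trial state is needed when the quasiparticle picture holds}

A ground state is in the trivial phase if a quasi-local unitary $U$ maps a product state to it. Such a $U$ defines a quasiparticle at each site. We formalize the quasiparticle picture as the requirement that each quasiparticle cost a constant amount of energy. This holds whenever the gap is stable under weak quasi-local perturbations.

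\begin{theorem}[Informal]\label{thm:inf2}
In any dimension, the ground state of a stably gapped Hamiltonian in the trivial phase can be prepared in depth $\polylog(n/\epsilon)$. The circuit is computed from $H$ in time $n\polylog(n/\epsilon)$, without knowledge of $U$ or of a gapped path. Without stability, the same holds if the marginals of $\Omega$ on cubes of constant size are supplied to constant accuracy.
\end{theorem}

Table \ref{tab:compare} compares the assumptions. Our results are asymptotic and assume noiseless gates. The constant $c$ given by the proof is very small, and the exponent of the logarithm is large.

\begin{table}
\centering\small
\begin{tabular}{lll}
\toprule
Method & Requirement & Cost \\
\midrule
Filtering \cite{LT,JSWW,CGWZ} & global overlap $s$ & $\poly(n,\log(1/\epsilon))/s$ \\
Gradient descent \cite{HN} & noninteracting family & $O(n^2/\epsilon)$ measurements \\
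Warm-started descent \cite{ZBWL} & known gapped path, exact ansatz & $\poly(n/\epsilon)$ \\
Theorem \ref{thm:inf1} & local fidelity $1-c$ & $n\polylog(n/\epsilon)$ gates \\
Theorem \ref{thm:inf2} & trivial phase, stable gap & $n\polylog(n/\epsilon)$ gates \\
\bottomrule
\end{tabular}
\caption{Guarantees at constant gap and constant trial depth. Under the hypothesis of Theorem \ref{thm:inf1}, the overlap $s$ can be $e^{-\Theta(n)}$. The third row also requires a polynomial-size ansatz with a well-conditioned metric.}\label{tab:compare}
\end{table}

\subsection{Related work}

Ground-state preparation from a guiding state has been optimized in terms of global overlap \cite{LT,JSWW,CGWZ}. The matching lower bounds treat the Hamiltonian as an unstructured oracle, whereas we use its geometry. Variational algorithms with warm starts along a known gapped path are analyzed in \cite{ZBWL,puig}. The convergence theorem of \cite{ZBWL} holds in a region that shrinks with the number of parameters and with $\|H\|$. Along a known gapped path, quasi-adiabatic continuation gives local circuits \cite{HW,osborne}. Classical polynomial-time algorithms exist for gapped chains \cite{LVV} and for weakly interacting spins \cite{BDL}. We know of no earlier efficient algorithm that assumes only a gap and local fidelity.

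Several ingredients have precedents. Time averaging over a window set by the gap goes back to Hastings \cite{hastings06}; see also \cite{kitaev}. Chen and King \cite{CK} recently used it to measure ground states without disturbing them. Recursions built from reflections about the current state appear in Grover's fixed-point search \cite{grover} and in double-bracket imaginary-time evolution \cite{gluza}, both of which are global. Quadratically convergent local rotations appear in the stability proof of Bravyi, Hastings and Michalakis \cite{BHM}. There the \emph{Hamiltonians} are close, whereas here only the states are. Our condition on trial states is the local indistinguishability condition of \cite{BHM,MZ}, which we do not impose on $H$.

The construction of a trial state in Section \ref{sec:cover} is the covering scheme of Landau and Liu \cite{LL}; see also Kim, Kim and Ranard \cite{KKR}. On its own, that approach needs local error polynomially small in $n$. For a general state in the trivial phase this requires regions that grow with $n$, and searching over them takes superpolynomial time. Our Newton iteration allows it to be run at constant accuracy. Section \ref{sec:weights} combines the decomposition of \cite{hastings06,kitaev} with a lattice analogue of IMS localization for Schr\"odinger operators.

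\subsection{Organization}

Section \ref{sec:prelim} fixes conventions and records the known results we use. Section \ref{sec:local} defines the local error of a trial state. Section \ref{sec:newton} constructs the Newton step and proves convergence. Section \ref{sec:trivial} finds trial states in the trivial phase and shows that the hypotheses cannot simply be dropped. Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions, assumptions, and notation}

Let $\Lambda\subset\mathbb Z^D$ have $n$ sites, with distances measured in the $\infty$-norm. A \emph{cube} is a product of $D$ integer intervals of equal length, and $B(x,r)$ is the cube of radius $r$ around $x\in\mathbb Z^D$. We write $X^{+r}$ for the set of points within distance $r$ of $X$. Each site holds a bounded number of \emph{system} qubits and possibly some \emph{ancilla} qubits. An operator is supported on $X$ if it acts only on qubits at $X\cap\Lambda$. A unitary has \emph{range} $r$ if conjugation by it or by its inverse maps operators supported on any $X$ to operators supported on $X^{+r}$.

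The Hamiltonian $H=\sum_{x\in\Lambda}h_x$ acts on the system qubits. Each $h_x$ is given explicitly, has norm at most $1$, and is supported on $B(x,r_0)$. The ground state $\Omega$ is unique and has energy $E_0$. All other eigenvalues are at least $E_0+\Delta$, for a known $0<\Delta\leq1$. We put $\omega=\proj\Omega$, and let $\Gamma=\omega\otimes I$ act on system and ancillas. A \emph{ground vector} is a unit vector in the range of $\Gamma$.

We write $A(t)=e^{-itH}Ae^{itH}$. For a state $\sigma$, we write $\sigma(A)$ for $\operatorname{tr}(\sigma A)$ and $\sigma_X$ for the marginal on $X$. Fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The purified distance $\mathcal D=\sqrt{1-F}$ is a metric that does not increase under channels. Logarithms are base $2$.

We regard $D$, $r_0$ and the number of system qubits per site as constants. Depth counts layers of two-qubit gates. The gates we construct join qubits at distance at most $\poly(\ell,\log(n/\epsilon))$. If $\Lambda$ is a box, routing makes them nearest-neighbor gates with an overhead of the same form.

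\subsection{Requisite results about locality and simulation}

The first two results are reviewed in \cite{hastings10}.

\begin{theorem}[Lieb--Robinson bound]\label{thm:LR}
There are constants $C,v,\mu>0$ with the following property. If $A$ is supported on $X$, then deleting from $H$ all terms not supported on $X^{+d}$ changes $A(t)$ by at most $C|X|\|A\|e^{v|t|-\mu d}$.
\end{theorem}

\begin{theorem}[Exponential clustering \cite{HK,NS}]\label{thm:cluster}
There are $C,\xi>0$, depending on $\Delta$, such that
$|\omega(AA')-\omega(A)\omega(A')|\leq C|X|\|A\|\|A'\|e^{-d/\xi}$
whenever $A$ is supported on $X$ and $A'$ is supported outside $X^{+d}$.
\end{theorem}

\begin{theorem}[Hamiltonian simulation \cite{BCCKS}]\label{thm:sim}
Controlled evolution for time $t$ under a sum of $M$ terms of $H$ can be implemented to error $\zeta$ with $\poly(M,|t|,\log(1/\zeta))$ gates.
\end{theorem}

A unitary $W$ \emph{block-encodes} $M$ if $\bra0W\ket0=M$, where $\ket0$ is the zero state of an ancilla register. Block encodings can be multiplied and combined linearly. A linear combination is scaled down by the sum of the absolute values of its coefficients \cite{GSLW}.

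\begin{theorem}[Oblivious amplitude amplification \cite{BCCKS,GSLW}]\label{thm:OAA}
Let $W$ block-encode an operator with singular value decomposition $\sum_j\sin\theta_j\ket{u_j}\bra{v_j}$, where $0<\theta_j<\pi/2$. Five uses of $W$ or $W^\dagger$, interleaved with reflections about the ancilla state $\ket0$, map $\ket{v_j}\ket0$ to $\sin5\theta_j\ket{u_j}\ket0+\cos5\theta_j\ket{w_j}$, where the $w_j$ are orthonormal.
\end{theorem}

\section{Local formulation of the vicinity}\label{sec:local}

\subsection{Trial states and their checks}

We need a class of trial states that is closed under low-depth circuits.

\begin{definition}[Checks]\label{def:checks}
A unit vector $\Psi$ on system and ancillas has \emph{checks of range $\ell$} if there are commuting projectors $Q_x$, $x\in\Lambda$, with the following properties. Each $Q_x$ is supported on $B(x,\ell)$ and fixes $\Psi$. Writing $\Pi_S=\prod_{x\in S\cap\Lambda}Q_x$, every operator $A$ supported on a cube $X$ satisfies
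\begin{equation}\label{eq:ltqo}
\Pi_{X^{+\ell}}\,A\,\Pi_{X^{+\ell}}=\bra\Psi A\ket\Psi\,\Pi_{X^{+\ell}}.
\end{equation}
A \emph{syndrome circuit} flips, for each $x$, an output bit controlled on $1-Q_x$. It may use scratch qubits that it returns exactly to zero.
\end{definition}

Checks of range $\ell$ are also checks of any larger range. Taking $X\supseteq\Lambda$ shows that $\Pi_\Lambda=\proj\Psi$.

If $\Psi=V\ket0$ for a circuit $V$ of range $\ell$, then $Q_x=V\proj0_xV^\dagger$ are checks of range $\ell$. Indeed, $V^\dagger AV$ is supported on $X^{+\ell}$, which gives \eqref{eq:ltqo}. The syndrome circuit applies $V^\dagger$, tests each site for zero, and applies $V$. Another example is the surface code on a square patch with no logical qubit.

\begin{definition}[Local error]
For a state with given checks of range $\ell$, let
\[
\err(\Psi)=\max_{x\in\mathbb Z^D}\ \min_{\Phi}\ \big\|(1-\Pi_{B(x,3\ell)})\Phi\big\|,
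\]
where the minimum is over ground vectors $\Phi$.
\end{definition}

\subsection{Passing to larger regions}

The minimizing ground vector may depend on the cube. The next lemma replaces these vectors by a single state.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose $\err(\Psi)\leq\eta<1$, and let $\alpha$ be the marginal of $\Psi$ on the ancillas.
\begin{enumerate}
\item[(a)] On every cube of radius $2\ell$, the system marginals of $\Psi$ and $\Omega$ are within purified distance $\eta$.
\item[(b)] If $S$ is covered by $m$ cubes of radius $\ell$, then $(\omega\otimes\alpha)(1-\Pi_S)\leq4m\eta^2$. In particular, some ground vector $\Phi$ has $\|(1-\Pi_S)\Phi\|\leq2\sqrt m\,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$, let $X=B(x,2\ell)$, and write $\psi=\proj\Psi$. Let $\Phi$ attain the minimum at $x$. The normalization of $\Pi_{B(x,3\ell)}\Phi$ is within purified distance $\eta$ of $\Phi$, and by \eqref{eq:ltqo} its marginal on $X$ is $\psi_X$. The marginal of $\Phi$ on $X$ has the form $\omega_X\otimes g$. Hence $\mathcal D(\omega_X\otimes g,\psi_X)\leq\eta$.

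Tracing out the ancillas gives (a). Tracing out the system gives $\mathcal D(g,\alpha_X)\leq\eta$, so $\mathcal D(\omega_X\otimes\alpha_X,\psi_X)\leq2\eta$. The projector $\Pi_{B(x,\ell)}$ is supported on $X$ and has expectation $1$ in $\psi_X$. Its expectation in $\omega\otimes\alpha$ is therefore at least $1-4\eta^2$. The union bound for commuting projectors proves the first claim in (b). Decomposing $\alpha$ into pure states proves the second.
\end{proof}

\subsection{Local error from marginals}

\begin{lemma}\label{lem:marg}
Let $\Psi$ have checks of range $\ell$, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If there are no ancillas, and $\Psi$ and $\Omega$ have fidelity at least $1-\delta$ on every cube of radius $4\ell$, then $\err(\Psi)\leq\sqrt\delta$.
\item[(b)] For fixed $\Delta$, there is a radius $R=O(\ell^D+\log(1/\delta))$ with the following property. If the system marginals of $\Psi$ and $\Omega$ differ by at most $\delta$ in trace norm on every cube of radius $R$, then $\err(\Psi)\leq2\delta^{1/4}$.
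\end{enumerate}
\end{lemma}

\begin{proof}
The projector $\Pi=\Pi_{B(x,3\ell)}$ fixes $\Psi$ and is supported on $X=B(x,4\ell)$. In case (a), monotonicity of fidelity gives $\omega(\Pi)\geq1-\delta$.

For (b), let $Z=\Lambda\setminus B(x,R)$. A contraction on the system qubits of $X\cup Z$ is a sum of $2^{O(|X|)}$ terms, each a Pauli operator on $X$ tensored with a contraction on $Z$. Theorem \ref{thm:cluster} therefore gives $\|\omega_{X\cup Z}-\omega_X\otimes\omega_Z\|_1\leq\delta$ for a radius $R$ of the stated size.

By Uhlmann's theorem, there is an isometry from the system qubits of $Z$ to those qubits and all ancillas that maps $\Omega$ to within $2\sqrt\delta$ of $\Psi$ in trace norm. So the marginal of $\Psi$ on the system qubits of $X$ and all ancillas is within $2\sqrt\delta+\delta$ of a product $\omega_X\otimes\alpha'$. Thus $(\omega\otimes\alpha')(1-\Pi)\leq3\sqrt\delta$. Decomposing $\alpha'$ into pure states finishes the proof.
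\end{proof}

\section{Newton's method converges from any locally accurate trial state}\label{sec:newton}

We first state the guarantee for a single step.

\begin{theorem}[Newton step]\label{thm:step}
There are $\kappa,C_*\geq2$, depending only on $D$, and a constant $C_1$ with the following property. Let $\Psi$ have checks of range $\ell$ and a syndrome circuit of depth $\tau$. Suppose that $0<\eta\leq1/(2C_*)$, that $\err(\Psi)\leq\eta$, and that
\begin{equation}\label{eq:scale}
\ell\geq C_1\Delta^{-1}\log(\ell/\eta).
\end{equation}
Then there is an explicit circuit $Y$ of range $(\kappa-1)\ell$, using $\poly(\ell)$ new ancillas per site, such that $\Psi'=Y(\Psi\otimes\ket0)$ has checks of range $\kappa\ell$ with
\[
\err(\Psi')\leq C_*\eta^2.
\]
Both $Y$ and the new syndrome circuit have depth $O(\tau)+\poly(\ell)$.
\end{theorem}

Iterating gives our main result. Put $\eta_*=1/(2C_*)$.

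\begin{theorem}[Local overlap suffices]\label{thm:main}
There is a constant $C_0$ with the following property. Let $\Psi$ have checks of range $\ell\geq C_0\Delta^{-1}\log(2/\Delta)$ and a syndrome circuit of depth $\tau$, and suppose $\err(\Psi)\leq\eta_*$. For every $0<\epsilon<1/2$, there is an explicit circuit of depth
\[
(\tau+\poly(\ell))\polylog(n/\epsilon)
\]
and range $\ell\polylog(n/\epsilon)$ that maps $\Psi\otimes\ket0$ to a state whose system marginal has fidelity at least $1-\epsilon$ with $\Omega$. It uses $\poly(\ell,\log(n/\epsilon))$ new ancillas per site.
\end{theorem}

Together with Lemma \ref{lem:marg}(a), this proves Theorem \ref{thm:inf1} with $c=\eta_*^2$. For a product trial state, a union bound shows that single-site infidelity at most $\eta_*^2/(6\ell+1)^D$ suffices.

\begin{corollary}\label{cor:estimate}
Suppose also that $\ell$ is constant and that $\Psi$ and its checks come from a given constant-depth local circuit. Then the ground-state expectation of a bounded local observable can be estimated to error $\epsilon$ with $\widetilde O(1/\epsilon)$ gates, independently of $n$. The energy $E_0$ can be estimated to error $\epsilon$ with $\widetilde O(n/\epsilon)$ gates. Both estimates succeed with probability at least $2/3$.
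\end{corollary}

In the next two subsections, the constants in $O(1)$, $O(\eta)$ and $O(\eta^2)$ depend only on $D$. We may assume that $\eta$ is below any such constant, by enlarging $C_*$ at the end.

\subsection{Defining the Newton step}

Let $m=\lceil2\log(1/\eta)\rceil$, and let $t$ be the sum of $m$ independent variables that are uniform on $[-2/\Delta,2/\Delta]$. Then $|t|\leq T:=2m/\Delta$. For $\nu\geq\Delta$, we have $|\E e^{-it\nu}|\leq(\Delta/2\nu)^m\leq\eta^2$. Hence
\begin{equation}\label{eq:filter}
\big\|\E_t e^{-it(H-E_0)}-\Gamma\big\|\leq\eta^2.
\end{equation}
This is the only place where the step uses the gap. By Theorem \ref{thm:LR}, we can choose $C_1\geq1$ so that \eqref{eq:scale} implies the following.
\begin{quote}
\textbf{(LR)} If $A$ is a contraction supported on a cube $X$ of side at most $14\ell$, and $|t|\leq T$, then restricting $H$ to $X^{+\ell}$ changes $A(t)$ by at most $\eta^2$.
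\end{quote}

Tile $\mathbb Z^D$ by cubes of side $6\ell$, which we call \emph{blocks}. Index them by $\mathbb Z^D$ and order them lexicographically. Two blocks are \emph{adjacent} if their indices differ by at most $1$ in each coordinate. Nonadjacent blocks are at distance greater than $6\ell$. For each block $b$, define
\[
N_b=1-\Pi_b,\qquad
p_b=N_b\prod_{\substack{b'<b\\ b'\text{ adjacent to }b}}\Pi_{b'},\qquad
P_b=\Pi_{b^{+3\ell}}.
\]
These projectors all commute. We call $b$ \emph{excited} when $N_b=1$. Thus $p_b$ says that $b$ is excited and no earlier adjacent block is. The generator of the step at $b$ is the anti-Hermitian operator
\[
G_b=[p_b,\bar P_b],\qquad\text{where}\quad\bar P_b=\E_tP_b(t).
\]

Our first lemma shows that $G_b$ is small in \emph{operator norm}, which allows the corrections of different blocks to be combined.

\begin{lemma}\label{lem:small}
For $|t|\leq T$, we have $\|N_bP_b(t)\|=O(\eta)$. Consequently $\|N_b\bar P_b\|=O(\eta)$ and $\|G_b\|=O(\eta)$.
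\end{lemma}

\begin{proof}
We have $\|N_bP_b(t)\|=\|N_b(-t)P_b\|$. By (LR), $N_b(-t)$ is within $\eta^2$ of a contraction $A$ supported on the cube $b^{+2\ell}$. By \eqref{eq:ltqo}, $P_bA^\dagger AP_b$ is a scalar multiple of $P_b$. Hence
\[
\|AP_b\Phi\|=\|AP_b\|\,\|P_b\Phi\|\qquad\text{for every vector }\Phi.
\]
Use Lemma \ref{lem:glue} to choose a ground vector with $\|(1-P_b)\Phi\|=O(\eta)$. Then $\|P_b\Phi\|\geq1/2$. Since $\Phi$ is an eigenvector of $H$ and $N_b\leq1-P_b$,
\[
\|AP_b\Phi\|\leq\|N_b(-t)\Phi\|+O(\eta)=\|N_b\Phi\|+O(\eta)=O(\eta).
\]
So $\|AP_b\|=O(\eta)$, which proves the first claim. The others follow by averaging over $t$ and using $p_b=p_bN_b=N_bp_b$.
\end{proof}

\begin{lemma}[Implementation]\label{lem:gate}
For each block $b$ that meets $\Lambda$, there is a unitary $Y_b$ supported on $b^{+7\ell}$, with its own new ancillas at a site of $b$, such that for all $\|v\|\leq1$,
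\begin{equation}\label{eq:gate}
Y_b^{\pm1}(v\otimes\ket0)=(1\pm G_b)v\otimes\ket0+O(\eta^2).
\end{equation}
It consists of $O(1)$ NOT gates controlled on $p_b$ or $P_b$, and $\poly(\ell)$ two-qubit gates.
\end{lemma}

\begin{proof}
A NOT gate controlled on a projector, followed by an ordinary NOT, block-encodes that projector. The projector $P_b$ is supported on $b^{+4\ell}$. By (LR), we may restrict $H$ to $b^{+5\ell}$ in the definition of $\bar P_b$, at a cost of $\eta^2$. The restricted Hamiltonian has norm $O(\ell^D)$, and $T=O(\ell)$ by \eqref{eq:scale}. So at a further cost of $\eta^2$, each summand of $t$ can be replaced by a uniform variable on $2^j$ equally spaced points, with $j=O(\log(\ell/\eta))=O(\ell)$.

Now $t$ is an affine function of $mj$ uniform bits. Apply Hadamard gates to $mj$ ancillas, conjugate the block encoding of $P_b$ by evolution for time $t$ controlled on them, and apply Hadamard gates again. By Theorem \ref{thm:sim}, this block-encodes $\bar P_b$ to error $O(\eta^2)$ with $\poly(\ell)$ gates.

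The operator $1+G_b=1+p_b\bar P_b-\bar P_bp_b$ has three terms, and $\sin(\pi/10)<1/3$. We can therefore block-encode an operator
\[
M=\sin(\pi/10)\,(1+G_b)+O(\eta^2).
\]
By Lemma \ref{lem:small}, $1+G_b$ is within $O(\eta^2)$ of the unitary $e^{G_b}$. So the singular values of $M$ are $\sin\theta_i$ with $\theta_i=\pi/10+O(\eta^2)$, and the unitary in its polar decomposition is $1+G_b+O(\eta^2)$. Let $Y_b$ be the circuit of Theorem \ref{thm:OAA}. Since $\cos5\theta_i=O(\eta^2)$, it satisfies \eqref{eq:gate} with the upper sign. Applying that case to $(1-G_b)v$ gives the lower sign. Finally, $p_b$ is supported on $b^{+7\ell}$, and hence so is $Y_b$.
\end{proof}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\underline{\textbf{One local Newton step.}}
\begin{enumerate}
\item Color the blocks by their indices modulo $4$.
\item For each of the $4^D$ colors in turn, apply $Y_b$ to all blocks of that color in parallel. Call the resulting unitary $Y$.
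\item The new state is $\Psi'=Y(\Psi\otimes\ket0)$. Its checks are $Q'_x=Y(Q_x\otimes\proj0_x)Y^\dagger$, where $\proj0_x$ acts on the new ancillas at $x$.
\end{enumerate}
}}\\[1ex]
Algorithm 1: the local Newton step. For a block that misses $\Lambda$, we have $G_b=0$ and take $Y_b=I$.
\end{center}

\subsection{Proof of Theorem \ref{thm:step}: one step squares the local error}

\subsubsection{Range and depth}

Blocks of the same color are more than $18\ell$ apart, so their gates have disjoint supports. Each gate has diameter less than $20\ell$. Hence $Y$ has range $20\cdot4^D\ell$. Put $\kappa=1+20\cdot4^D$ and $\ell'=\kappa\ell$.

The projectors $Q_x\otimes\proj0_x$ are checks of range $\ell$ for $\Psi\otimes\ket0$. Applying \eqref{eq:ltqo} to $Y^\dagger AY$ shows that the $Q'_x$ are checks of range $\ell'$ for $\Psi'$. They are exact checks even though the $Y_b$ are approximate, because they are defined using the circuit that is actually run.

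All controlled NOT gates needed at one moment by the blocks of one color can be performed together. Run the syndrome circuit, apply reversible logic to the $\poly(\ell)$ syndrome bits near each block, and run the syndrome circuit again to erase those bits. Hence $Y$ has depth $O(\tau)+\poly(\ell)$. The new syndrome circuit applies $Y^\dagger$, tests each $Q_x\otimes\proj0_x$ in the same way, and applies $Y$. It obeys a depth bound of the same form.

\subsubsection{Choosing a ground vector}

Fix a cube $X$ of radius $3\ell'$. We must find a ground vector that passes the new checks in $X$ up to error $O(\eta^2)$.

Let $\mathcal B$ be the set of blocks that meet $X^{+2\ell'}$, and let $\mathcal B^+$ consist of these and all blocks adjacent to them. Both sets have size $O(1)$. The cube $Z=X^{+3\ell'}$ contains $b^{+3\ell}$ for every $b\in\mathcal B^+$. By Lemma \ref{lem:glue}, there is a ground vector $\Phi$ with $\|(1-\Pi_Z)\Phi\|=O(\eta)$. Define
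\[
\phi=\Pi_Z\Phi,\qquad\phi_t=e^{-it(H-E_0)}\phi,\qquad\Xi=\Gamma\phi.
\]
Both $e^{-it(H-E_0)}$ and $\Gamma$ fix $\Phi$, so all three vectors are within $O(\eta)$ of $\Phi$. In particular, $1/2\leq\|\Xi\|\leq1$. For $b\in\mathcal B^+$, we have $P_b\phi=\phi$ and $N_b\phi=0$. Therefore
\begin{equation}\label{eq:basic}
P_b(t)\phi_t=\phi_t,\qquad\|N_b\Xi\|=O(\eta).
\end{equation}

\begin{lemma}\label{lem:second}
Let $b,b'\in\mathcal B^+$.
\begin{enumerate}
\item[(a)] $G_b\Xi=p_b\Xi+O(\eta^2)$.
\item[(b)] If $b$ and $b'$ are not adjacent, then $\|N_{b'}N_b\Xi\|=O(\eta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and Lemma \ref{lem:small},
\[
N_bP_b(t)\Xi=N_b\phi_t+N_bP_b(t)(\Xi-\phi_t)=N_b\phi_t+O(\eta^2).
\]
Averaging over $t$ and using \eqref{eq:filter} gives
\begin{equation}\label{eq:key}
N_b\bar P_b\Xi=N_b\Xi+O(\eta^2).
\end{equation}
Multiplying by $p_b$ yields $p_b\bar P_b\Xi=p_b\Xi+O(\eta^2)$. Also $\bar P_bp_b\Xi=(\bar P_bN_b)\,p_b\,(N_b\Xi)=O(\eta^2)$, by Lemma \ref{lem:small} and \eqref{eq:basic}. This proves (a).

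For (b), (LR) places $\bar P_b$ within $\eta^2$ of an operator supported on $b^{+5\ell}$. That set is disjoint from $(b')^{+\ell}$, which supports $N_{b'}$. So \eqref{eq:key} gives
\[
N_{b'}N_b\Xi=N_{b'}N_b\bar P_b\Xi+O(\eta^2)=(N_b\bar P_b)(N_{b'}\Xi)+O(\eta^2)=O(\eta^2).\qedhere
\]
\end{proof}

\subsubsection{Completing the proof}

Let $\widetilde\Pi=\Pi_X\otimes\proj0_X$, so that the product of the new checks in $X$ is $\Pi'_X=Y\widetilde\Pi Y^\dagger$. As we conjugate $\widetilde\Pi$ by successive layers of $Y$, its support stays inside $X^{+\ell'}$. The gates of blocks outside $\mathcal B$ are supported outside this cube, so they cancel. Thus $\Pi'_X=Y_{\mathcal B}\widetilde\Pi Y_{\mathcal B}^\dagger$, where $Y_{\mathcal B}$ keeps only the $O(1)$ gates of $\mathcal B$. By Lemmas \ref{lem:small}, \ref{lem:gate} and \ref{lem:second}(a),
\[
Y_{\mathcal B}^\dagger(\Xi\otimes\ket0)
=\Big(1-\sum_{b\in\mathcal B}G_b\Big)\Xi\otimes\ket0+O(\eta^2)
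=\Big(1-\sum_{b\in\mathcal B}p_b\Big)\Xi\otimes\ket0+O(\eta^2).
\]
It follows that
\begin{equation}\label{eq:last}
\|(1-\Pi'_X)(\Xi\otimes\ket0)\|\leq\|J\Xi\|+O(\eta^2),\qquad
J:=(1-\Pi_X)\Big(1-\sum_{b\in\mathcal B}p_b\Big).
\end{equation}

The operator $J$ is a function of the commuting checks, and $\|J\|=O(1)$. We claim that it vanishes on every joint eigenspace of the checks in which the excited blocks of $\mathcal B^+$ are pairwise adjacent. This is clear if $\Pi_X=1$. Otherwise some block that meets $X$ is excited. All excited blocks of $\mathcal B^+$ are adjacent to it, so they lie in $\mathcal B$. The earliest of them has $p_b=1$, and every other block of $\mathcal B$ has $p_b=0$. So again $J=0$.

Consequently, by Lemma \ref{lem:second}(b),
\[
\|J\Xi\|^2\leq\|J\|^2\sum_{\substack{b,b'\in\mathcal B^+\\ \text{nonadjacent}}}\|N_{b'}N_b\Xi\|^2=O(\eta^4).
\]
By \eqref{eq:last}, the ground vector $\Xi\otimes\ket0/\|\Xi\|$ passes the new checks in $X$ up to error $O(\eta^2)$. Since $X$ was arbitrary, $\err(\Psi')\leq C_*\eta^2$. \qed

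\subsection{Proof of Theorem \ref{thm:main}: iterating the step}

Put $\ell_k=\kappa^k\ell$ and $\eta_k=2^{-2^k}/C_*$. Then $\eta_0=\eta_*$ and $\eta_{k+1}=C_*\eta_k^2$. For large enough $C_0$, the assumption on $\ell$ implies \eqref{eq:scale} for $(\ell_0,\eta_0)$. The condition persists, because
\[
\log(\ell_{k+1}/\eta_{k+1})\leq\log\kappa+2\log(\ell_k/\eta_k)\leq\kappa\log(\ell_k/\eta_k).
\]
So Theorem \ref{thm:step} produces states $\Psi_k$ with checks of range $\ell_k$ and $\err(\Psi_k)\leq\eta_k$.

Stop at $K=\lceil\log\log(4n/\epsilon)\rceil$, where $\eta_K\leq\epsilon/4n$. Apply Lemma \ref{lem:glue}(b) with $S=\Lambda$ and $m=n$. Since $\Pi_\Lambda=\proj{\Psi_K}$, the state $\Psi_K$ has fidelity at least $1-4n\eta_K^2\geq1-\epsilon$ with $\omega\otimes\alpha$. Tracing out the ancillas gives the required fidelity with $\Omega$.

For constants $C$ and $a$, the syndrome depths satisfy $\tau_{k+1}\leq C(\tau_k+\ell_k^a)$, and step $k$ obeys the same depth bound. The total depth is thus $2^{O(K)}(\tau+\ell^a)$. The total range is at most $\ell_K$, and there are $\poly(\ell_K)$ new ancillas per site. Since $2^{O(K)}=\polylog(n/\epsilon)$, the theorem follows. \qed

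\begin{proof}[Proof of Corollary \ref{cor:estimate}]
For a local observable, stop after $\log\log(1/\epsilon)+O(1)$ steps. By Lemma \ref{lem:glue}(a), its expectation is then correct to within $\epsilon/2$. The depth, gate lengths and number of qubits per site are all $\polylog(1/\epsilon)$. So the observable's light cone contains $\polylog(1/\epsilon)$ gates, and we apply amplitude estimation \cite{BHMT} to that subcircuit. For $E_0$, prepare $\Omega$ with fidelity $0.99$ and run phase estimation using the lattice simulation algorithm of \cite{HHKL}.
\end{proof}

\section{Ground states in the trivial phase without a trial state}\label{sec:trivial}

Theorem \ref{thm:main} reduces ground-state preparation to a problem of constant accuracy. We now solve that problem in the trivial phase. In this section $\Delta$ is constant.

A \emph{$d$-circuit} consists of at most $d$ layers of disjointly supported gates on system qubits, such that the largest gate diameters of the layers sum to at most $d$. It has range $d$. Fix a function $f(d)$ that decays faster than every inverse power of $d$.

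\begin{definition}[Trivial phase and quasiparticle bound]\label{def:trivial}
The state $\Omega$ is in the \emph{trivial phase} with decay $f$ if $\Omega=U\ket0$ for a unitary $U$ with the following property. For each $d\geq1$ there is a $d$-circuit $U_d$ such that, for every $A$ supported on a set $X$,
\[
\|UAU^\dagger-U_dAU_d^\dagger\|,\ \ \|U^\dagger AU-U_d^\dagger AU_d\|\ \leq\ |X|f(d)\|A\|.
\]
Put $n_x=1-\proj0_x$. We say that $H$ satisfies the \emph{quasiparticle bound} with constant $\gamma>0$ if, for some such $U$,
\begin{equation}\label{eq:qp}
H-E_0\geq\gamma\mathcal N,\qquad\mathcal N=\sum_xUn_xU^\dagger.
\end{equation}
\end{definition}

The first condition is the circuit form of quasi-adiabatic continuation from a product state \cite{HW,osborne,HHKL}. The second needs stability under just one perturbation. Indeed, $\Omega$ is an eigenvector of $H-\lambda\mathcal N$ with eigenvalue $E_0$ for every $\lambda$. If the gap stays open for $0\leq\lambda\leq\gamma$, then by continuity $\Omega$ remains the ground state, which gives \eqref{eq:qp}.

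\begin{theorem}[Preparation from coarse marginals]\label{thm:marginals}
Fix $\Delta$ and $f$. There are constants $L$ and $\zeta>0$ and a classical algorithm with the following property. Suppose $\Omega$ is in the trivial phase with decay $f$. Given $H$ and the marginals of $\Omega$ on cubes of side $L$, each to within $\zeta$ in trace norm, the algorithm outputs a circuit of depth $\polylog(n/\epsilon)$ that prepares $\Omega$ with fidelity at least $1-\epsilon$. Its running time and the circuit size are $n\polylog(n/\epsilon)$.
\end{theorem}

\begin{theorem}[Preparation from the Hamiltonian alone]\label{thm:nohint}
Fix also $\gamma>0$. If $H$ satisfies the quasiparticle bound with constant $\gamma$, then the conclusion of Theorem \ref{thm:marginals} holds without the marginals as input.
\end{theorem}

The algorithms depend on $\Delta$, $f$ and $\gamma$, but they are given neither $U$ nor any $U_d$.

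\subsection{Proof of Theorem \ref{thm:marginals}: a trial state from marginals}\label{sec:cover}

We follow the covering scheme of \cite{LL}. Put $\delta=(\eta_*/2)^4$, and define $\zeta$ by $2^{D+3}(D+1)\sqrt\zeta=\delta$. For an integer $d$, let $\ell=2(D+1)d$, let $R$ be the radius in Lemma \ref{lem:marg}(b), and set
\[
a=R+\ell+2d,\qquad L=(D+1)(2a+1).
\]
Since $L=\poly(d)$, we can fix a constant $d$ such that $L^Df(d)\leq\zeta$ and $\ell\geq C_0\Delta^{-1}\log(2/\Delta)$.

For $j=0,\dots,D$, tile $\mathbb Z^D$ by cubes of side $L$, shifted by $j(2a+1)$ in every coordinate. Call these cubes \emph{cells}. In each coordinate, a cube $B(x,a)$ is cut by at most one of the tilings. So it lies inside a single cell of at least one tiling.

For a cell $Z$, let $Z^-$ be the cube obtained by shrinking it by $d$ on every side. The projector $U_d\proj0_{Z^-}U_d^\dagger$ involves only gates inside $Z$, and its expectation in $\Omega$ is at least $1-\zeta$. Search a sufficiently fine constant-size net of $d$-circuits on $Z$, using the approximate marginal. This finds a $d$-circuit $u_Z$ with
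\[
\omega\big(u_Z\proj0_{Z^-}u_Z^\dagger\big)\geq1-4\zeta.
\]
Let $\mathcal R_Z$ be the channel that applies $u_Z^\dagger$, resets $Z^-$ to zero, and applies $u_Z$. It fixes every state in the range of the displayed projector, and $\omega$ is within $4\sqrt\zeta$ of such a state. Hence
\begin{equation}\label{eq:fix}
\|\mathcal R_Z(\omega)-\omega\|_1\leq8\sqrt\zeta.
\end{equation}

Apply these channels to $\ket0$, one tiling after another, implementing each reset as a swap with fresh ancillas at the same site. The result is $\Psi=V\ket0$ for a constant-depth circuit $V$ of range $\ell$.

Let $A$ be a contraction on the system qubits of $B(x,R)$, and evolve it backward through the channels. Each tiling enlarges its support by at most $2d$, so the support stays inside $B(x,R+\ell)$. For some tiling, $B(x,a)$ lies in one cell $Z$. Conjugation by $u_Z$ then leaves the operator inside $Z^-$, and the reset turns it into a scalar. So the final expectation of $A$ does not depend on the input state, and we may compute it with input $\omega$.

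At most $2^D(D+1)$ cells meet $B(x,R+\ell)$, and the other channels can be omitted. By \eqref{eq:fix} and contractivity of the trace norm,
\[
|\bra\Psi A\ket\Psi-\omega(A)|\leq2^D(D+1)\cdot8\sqrt\zeta=\delta.
\]
Lemma \ref{lem:marg}(b) gives $\err(\Psi)\leq\eta_*$, so Theorem \ref{thm:main} applies. Only $O(n)$ cells meet $\Lambda$, and each takes constant time. \qed

\subsection{Proof of Theorem \ref{thm:nohint}: marginals from the quasiparticle bound}\label{sec:weights}

We compute the marginal near a site $z$ by minimizing an energy whose terms are weighted by their distance from $z$. Let $g$ be a real Schwartz function with $\int g=1$ whose Fourier transform is supported in $(-\Delta,\Delta)$. Following \cite{hastings06,kitaev}, put $\bar h_x=\int g(t)h_x(t)\,dt$. Then $\sum_x\bar h_x=H$ and $\bar h_x\Omega=\omega(h_x)\Omega$. For $M\geq1$, define
\[
w(x)=(1+\|x-z\|_\infty/M)^{-(D+1)},\qquad H_w=\sum_xw(x)\bar h_x.
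\]

\begin{lemma}[Localized quasiparticle bound]\label{lem:IMS}
For a sufficiently large constant $M$,
\[
H_w-\omega(H_w)\geq\frac\gamma2\sum_yw(y)\,Un_yU^\dagger.
\]
\end{lemma}

\begin{proof}
Let $a_x=U^\dagger(\bar h_x-\omega(h_x))U$. These operators are Hermitian and annihilate $\ket0$, and \eqref{eq:qp} reads $\sum_xa_x\geq\gamma\sum_yn_y$. By Theorem \ref{thm:LR} and Definition \ref{def:trivial}, $a_x$ is approximated by operators on $B(x,r)$ with an error that decays faster than every inverse power of $r$, uniformly in $x$ and $n$.

For a set $S$, let $\mathcal C_S(A)$ be the partial expectation of $A$ in the zero state of the sites outside $S$, extended by the identity. This map is a positive contraction. It fixes operators supported on $S$, and it preserves the property of annihilating $\ket0$. Telescoping the operators $\mathcal C_{B(x,r)}(a_x)$ gives $a_x=\sum_{r\geq0}a_{x,r}$. Here $a_{x,r}$ is Hermitian, is supported on $B(x,r)$, annihilates $\ket0$, and has norm at most $\beta(r)$, for a fixed function $\beta$ decaying faster than every inverse power.

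Let $S_u=\{x:w(x)>u\}$. Apply $\mathcal C_{S_u}$ to the quasiparticle bound and integrate over $u\in(0,1)$. This gives
\begin{equation}\label{eq:cake}
\sum_xw(x)a_x+\sum_{x,r}e_{x,r}\geq\gamma\sum_yw(y)n_y,\qquad
e_{x,r}=\int_0^1\big(\mathcal C_{S_u}(a_{x,r})-\mathbf 1_{u<w(x)}\,a_{x,r}\big)\,du.
\end{equation}
The integrand vanishes unless $u$ lies between the minimum and the maximum of $w$ on $B(x,r)$. The ratio of the maximum to the minimum is at most $(1+2r/M)^{D+1}\leq1+(2r+1)^{D+1}/M$. Hence
\[
\|e_{x,r}\|\leq\frac2M(2r+1)^{D+1}\beta(r)\min_{y\in B(x,r)}w(y).
\]
Since $e_{x,r}$ is Hermitian, supported on $B(x,r)$, and annihilates $\ket0$, we have $e_{x,r}\leq\|e_{x,r}\|\sum_{y\in B(x,r)}n_y$. Summing gives
\[
\sum_{x,r}e_{x,r}\leq\frac2M\Big(\sum_r(2r+1)^{2D+1}\beta(r)\Big)\sum_yw(y)n_y.
\]
Choose $M$ so that the coefficient is at most $\gamma/2$. Substitute in \eqref{eq:cake} and conjugate by $U$.
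\end{proof}

The weights $w$ are summable over $\mathbb Z^D$. So by Theorem \ref{thm:LR}, for any constant $\theta>0$ the operator $H_w$ is within $\theta$ of a Hermitian operator on a cube of constant size around $z$. We can compute this operator from nearby terms of $H$, and find a state $\sigma$ within $\theta$ of its lowest energy, in constant time. Extend $\sigma$ by zeros to the rest of $\Lambda$. Then $\sigma(H_w)\leq\omega(H_w)+3\theta$, and Lemma \ref{lem:IMS} gives
\[
\sum_yw(y)\,\sigma(Un_yU^\dagger)\leq6\theta/\gamma.
\]

Choose a constant $d'$ with $(2L+1)^Df(d')\leq\zeta/4$. The weights are bounded below on $B(z,L+d')$. So for a small enough constant $\theta$, the marginal of $U^\dagger\sigma U$ on that cube is within $\zeta/2$ of the zero state in trace norm. For a contraction $A$ on $B(z,L)$, the operator $U^\dagger AU$ is within $\zeta/4$ of a contraction on $B(z,L+d')$. Hence $|\sigma(A)-\omega(A)|\leq\zeta$. Repeating this for every $z\in\Lambda$ supplies the input of Theorem \ref{thm:marginals}. \qed

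\subsection{The hypotheses cannot simply be dropped}

Consider a Boolean circuit with exactly one satisfying input. Lay it out on a two-dimensional grid of polynomial size. Use local diagonal projectors to penalize incorrect wires, crossings and gates, a false output, and nonzero unused bits. The resulting Hamiltonian has a constant gap. Its unique ground state is a computational basis state that contains the satisfying input. By the Valiant--Vazirani theorem \cite{VV}, preparing these states in quantum polynomial time would imply $\mathsf{NP}\subseteq\mathsf{BQP}$.

Unless that inclusion holds, this example has three consequences.
\begin{enumerate}
\item These ground states are in the trivial phase, so the quasiparticle bound cannot be omitted from Theorem \ref{thm:nohint}.
\item The uniform superposition has fidelity $2^{-O(\ell^D)}$ with the ground state on every cube of radius $4\ell$. So $1-c$ in Theorem \ref{thm:inf1} cannot be replaced by an arbitrary positive constant.
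\item Adding polynomially many sites pinned to zero makes the energy density of the all-zero state tend to the ground value. So for general gapped Hamiltonians, low energy density cannot replace local fidelity.
\end{enumerate}

\section{Conclusion and open questions}\label{sec:conclusion}

We have shown that a gapped lattice ground state can be reached from any low-depth trial state that is locally close to it, with a radius of convergence independent of the system size. Convergence is quadratic, and it needs no classical outer loop. For such systems, a variational algorithm only has to achieve constant local accuracy. Under the quasiparticle bound, even that accuracy can be achieved by classical computations on regions of constant size.

Our Newton step is applied coherently, and the circuit grows as the error falls. We have not shown that gradient descent on measured parameters has a comparable basin of attraction. It would also be useful to know how small the depth overhead of a step can be made, and how the iteration behaves with noisy gates.

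The proof uses finite-range interactions on qubits. An extension to fermions with Coulomb interactions would bear directly on the use of mean-field trial states in chemistry.

Finally, Theorem \ref{thm:main} accepts topologically ordered trial states, but Section \ref{sec:trivial} finds trial states only in the trivial phase. Can a locally accurate trial state be found efficiently in every stable phase that has a commuting-projector representative?

\begin{thebibliography}{99}\small

\bibitem{peruzzo} A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. \emph{Nat. Commun.} 5, 4213 (2014).

\bibitem{HN} A. Harrow and J. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. arXiv:1901.05374.

\bibitem{barren} J. McClean, S. Boixo, V. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9, 4812 (2018).

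\bibitem{lee} S. Lee et al. Evaluating the evidence for exponential quantum advantage in ground-state quantum chemistry. \emph{Nat. Commun.} 14, 1952 (2023).

\bibitem{LT} L. Lin and Y. Tong. Near-optimal ground state preparation. \emph{Quantum} 4, 372 (2020).

\bibitem{JSWW} S. Jeffery, R. Somma, F. Witteveen and R. de Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091.

\bibitem{CGWZ} B. Chen, M. Gao, X. Wang and S. Zhou. Optimal query complexity for ground-state preparation. arXiv:2609.35668.

\bibitem{ZBWL} B. \v{Z}unkovi\v{c}, M. Ballarin, L. Wright and M. Lubasch. Trainable, self-verifying variational quantum eigensolver using adiabatic warm starts. arXiv:2602.17612.

\bibitem{puig} R. Puig, B. Casas, A. Cervera-Lierta, Z. Holmes and A. P\'erez-Salinas. Warm starts, cold states: exploiting adiabaticity for variational ground-states. arXiv:2602.06137.

\bibitem{HW} M. Hastings and X.-G. Wen. Quasiadiabatic continuation of quantum states. \emph{Phys. Rev. B} 72, 045141 (2005).

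\bibitem{osborne} T. Osborne. Simulating adiabatic evolution of gapped spin systems. \emph{Phys. Rev. A} 75, 032321 (2007).

\bibitem{LVV} Z. Landau, U. Vazirani and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. \emph{Nat. Phys.} 11, 566 (2015).

\bibitem{BDL} S. Bravyi, D. DiVincenzo and D. Loss. Polynomial-time algorithm for simulation of weakly interacting quantum spin systems. \emph{Commun. Math. Phys.} 284, 481 (2008).

\bibitem{hastings06} M. Hastings. Solving gapped Hamiltonians locally. \emph{Phys. Rev. B} 73, 085115 (2006).

\bibitem{kitaev} A. Kitaev. Anyons in an exactly solved model and beyond. \emph{Ann. Phys.} 321, 2 (2006), Appendix D.

\bibitem{CK} C.-F. Chen and R. King. Catalytic tomography of ground states. arXiv:2512.10247.

\bibitem{grover} L. Grover. Fixed-point quantum search. \emph{Phys. Rev. Lett.} 95, 150501 (2005).

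\bibitem{gluza} M. Gluza et al. Double-bracket quantum algorithms for quantum imaginary-time evolution. arXiv:2412.04554.

\bibitem{BHM} S. Bravyi, M. Hastings and S. Michalakis. Topological quantum order: stability under local perturbations. arXiv:1001.0344.

\bibitem{MZ} S. Michalakis and J. Zwolak. Stability of frustration-free Hamiltonians. \emph{Commun. Math. Phys.} 322, 277 (2013).

\bibitem{LL} Z. Landau and Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. arXiv:2410.23618.

\bibitem{KKR} H.-S. Kim, I. Kim and D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.

\bibitem{hastings10} M. Hastings. Locality in quantum systems. arXiv:1008.5137.

\bibitem{HK} M. Hastings and T. Koma. Spectral gap and exponential decay of correlations. \emph{Commun. Math. Phys.} 265, 781 (2006).

\bibitem{NS} B. Nachtergaele and R. Sims. Lieb--Robinson bounds and the exponential clustering theorem. \emph{Commun. Math. Phys.} 265, 119 (2006).

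\bibitem{BCCKS} D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. \emph{Phys. Rev. Lett.} 114, 090502 (2015).

\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. arXiv:quant-ph/0005055.

\bibitem{HHKL} J. Haah, M. Hastings, R. Kothari and G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. arXiv:1801.03922.

\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.} 47, 85 (1986).

\end{thebibliography}

\end{document}
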